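\documentclass{elsarticle}
\biboptions{sort}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\nullitem}{\ensuremath{{\boldsymbol \emptyset}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\arc}{arc}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\begin{frontmatter}

\title{Demand-Flow when Prices Depend on a Few Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Segal-Halevi, Hassidim and Aumann (2016) showed that a gross-substitute (GS) agent responds to a price change by moving its demand downwards, towards the items whose prices rose less. We ask when this law, counted item by item, is the only one that GS imposes. Let the prices be affine functions of $d$ factors, so that each item has an exposure vector in $\R^d$. Suppose that demand is recorded throughout a bounded open convex set of factor values with positive prices. We prove that every downward-flowing record on every such set agrees with a GS demand, outside finitely many hyperplanes, if and only if the exposures and the origin lie on a line or on the boundary of a convex polygon. For records that flow downwards on the entire factor space, with any number of items per exposure, there is exactly one further case: affinely independent points.
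\end{abstract}

\end{frontmatter}

\section{Introduction}
The \emph{gross-substitute (GS)} condition of \citet{KC} is the standard assumption in markets for indivisible items. \citet{SHA} described how a GS agent reacts when all prices change at once. They add a null item whose price never changes and rank the items by their price-increase. Demand then flows downwards in this ranking. Conversely, a valuation whose demand flows downwards between all pairs of price-vectors is GS.

An observer rarely sees all price-vectors. The prices of many items are often driven by a few common factors, for example:

(a) a single clock that moves each price at its own rate;

(b) a per-unit tax together with a percentage tax or, more generally, a uniform price change together with one arbitrary factor;

(c) a two-parameter charge $t_1\alpha+t_2\alpha^2$, where $\alpha$ is the weight of an item;

(d) changes in three prices that keep their average fixed.

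Suppose that demand flows downwards at all the observed prices. Must some GS agent behave in this way, or does GS have further observable consequences? To state the answer, draw each item as a point whose coordinates are its exposures to the factors, and draw the null item at the origin. Assume that demand is recorded throughout a bounded open convex set of factor values with positive prices. Count the flow item by item, and disregard finitely many hyperplanes of factor values. Our main result (Theorem \ref{thm:main}) says:
\begin{center}
\textbf{Downward flow is the only law of GS demand on all such sets exactly when\\ the points lie on a line or on the boundary of a convex polygon.}
\end{center}
The condition holds in (a), where the points are collinear. It holds in (b), where all points but the origin are collinear, and in (c), where they lie on a parabola. It fails in (d).

\begin{example}\label{exm:carl}
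The prices of x, y and z vary between \$9 and \$11, and their sum is always \$30. Carl's valuation is:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline x & y & z & x+y & x+z & y+z & x+y+z\\
\hline \$20 & \$20 & \$20 & \$30 & \$25 & \$25 & \$30\\
\hline
\end{tabular}
\end{center}
Carl buys x+y when both items cost less than \$10. Otherwise he buys one cheapest item. This demand flows downwards between any two of the price-vectors (see Section \ref{sec:main}).

A GS agent who imitated Carl would demand both x+y and z when all prices are \$10. By the exchange property of GS valuations, this agent would also demand x+z or y+z, say x+z. When x and z both become slightly cheaper, the agent then strictly prefers x+z to every single item, whereas Carl buys a single item. So Carl's purchases refute GS although they never flow upwards. \qed
\end{example}

We also treat records that flow downwards on the entire factor space, allowing any number of items per exposure. There the answer has exactly one more case, in which the points are the vertices of a simplex (Theorem \ref{thm:whole}).

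When all prices are observed, \citet{CE} characterize quasi-linear demand and \citet{BK} describe substitutes by the directions in which demand jumps. \citet{CES} test GS on finite data for two divisible goods. Work on combinatorial contracts \cite{DEFK,BDFS} bounds the number of changes in demand along a ray of prices. Our problem is to extend a demand from a low-dimensional set of prices to all prices.

The closest earlier results come from total positivity. Suppose the points are distinct corners of a polygon, bundles have a fixed size, and all demand regions are cones with a common apex. Then the required extension is a matroid, and the theory of positroids supplies it \cite{Pos,Oh,KLS}. For points on a parabola, diagrams like ours occur as contour plots of KP solitons. \citet{KW} reconstruct a soliton from a suitable plot that is known to come from one. \citet{KK} and \citet{GPW} study the diagrams produced by additive weights on sets of a fixed size. Here the diagram is any downward-flowing one: its walls have prescribed positions, they may cross or meet in any number, and the points may be collinear or repeated. Our construction borrows the perfect orientations of \citet{Pos} and the practice of placing linear relations at the vertices of a graph \cite{AGPR}.

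\section{Model and Notation}
$M$ is a finite set of indivisible items, and $\nullitem$ is a null item of price $0$. A \emph{valuation} is a weakly increasing function $u:2^M\to\R$. A bundle is a \emph{$p$-demand} if it maximizes $u(X)-p(X)$, where $p(X)=\sum_{i\in X}p_i$. The valuation is \emph{GS} if, for every $p$-demand $X$ and every $q\geq p$, some $q$-demand contains all $i\in X$ with $q_i=p_i$.

We write $\one_i$ for a unit vector and encode a bundle $X$ by
\[
\chi(X):=\sum_{i\in X}(\one_i-\one_{\nullitem})\in\Z^{M\cup\{\nullitem\}}.
\]

\begin{definition}\label{def:flow}
Let $\Delta$ be a price change, with $\Delta_{\nullitem}=0$. A bundle $X$ \textbf{flows down} to a bundle $Y$ under $\Delta$ if $\chi(Y)-\chi(X)$ is a (possibly empty) sum of vectors $\one_j-\one_i$ with $\Delta_j\leq\Delta_i$. We call $\one_j-\one_i$ the \emph{step} $i\to j$.
\end{definition}
This relation is transitive. It is unchanged if we swap $X$ with $Y$ and negate $\Delta$.

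\begin{remark}
The property in \cite{SHA} asks, for an abandoned item whose price did not rise, only for \emph{some} discovered item below it. A converse needs the counted form above. The counted form is also insensitive to ties. For instance, a unit-demand agent who is indifferent between two items abandons one when the other becomes cheaper, and discovers nothing.
\end{remark}

Fix a positive base price-vector $p$. Each item $i$ has an \textbf{exposure} $a_i\in\R^d$, where $d\geq 1$, and $a_{\nullitem}=0$. At the factor value $t\in\R^d$ the prices are
\[
p(t)_i:=p_i-a_i\cdot t .
\]
Let $A$ be the set of all exposures, including $0$. We assume that $A$ spans $\R^d$, since redundant factors can be dropped. We call $A$ \textbf{polygonal} if $d=1$, or if $d=2$ and $A$ lies on the boundary of its convex hull. A \textbf{range} is a nonempty bounded open convex set $T\subseteq\R^d$ on which all prices are positive.

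\begin{definition}
A \textbf{record} on $T$ is a function $D:T\to2^M$.

(a) It is \textbf{downward} if $D(t)$ flows down to $D(t')$ under $p(t')-p(t)$, for all $t,t'\in T$.

(b) A valuation \textbf{explains} it if $D(t)$ is a $p(t)$-demand for all $t\in T$ outside finitely many hyperplanes.
\end{definition}

It is convenient to merge items with equal exposures. The \emph{count-vector} $n(X)\in\Z^A$ has coordinates $n_c(X):=\sum_{i:\,a_i=c}\chi_i(X)$, where $i$ runs over $M\cup\{\nullitem\}$. For $y\in\Z^A$ put $\sigma(y):=\sum_{c\in A}y_c\,c\in\R^d$.

\begin{definition}
A \textbf{count-record} is a function $N:T\to\Z^A$ with finitely many values, each of coordinate-sum $0$. It is \textbf{downward} if $N(t')-N(t)$ is always a sum of steps $a\to b$ with $(b-a)\cdot(t'-t)\geq0$. A function $g:\Z^A\to\R\cup\{-\infty\}$ \textbf{generates} $N$ if $N(t)$ is the unique maximizer of $g(y)+\sigma(y)\cdot t$, for all $t\in T$ outside finitely many hyperplanes.
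\end{definition}
Steps between items of equal exposure are always allowed. Hence $D$ is downward if and only if $n\circ D$ is downward.

\section{$M$-concavity}
A function $g:\Z^I\to\R\cup\{-\infty\}$, finite on a nonempty finite set, is \emph{$M$-concave} if it has the following \emph{exchange property}. Whenever $g(y),g(y')$ are finite and $y_i>y'_i$, there is a $j$ with $y_j<y'_j$ and
\[
g(y-\one_i+\one_j)+g(y'+\one_i-\one_j)\geq g(y)+g(y').
\]
We use four known facts.
\begin{itemize}
\item[(F1)] A valuation $u$ is GS if and only if the function $\chi(X)\mapsto u(X)$, extended by $-\infty$, is $M$-concave \cite{FY,Mur}. In particular, the exchange property turns two $p$-demands into two $p$-demands.
\item[(F2)] $M$-concavity is preserved by translation, adding a linear function, restricting to a box that meets the domain, and convolution $\max_{y'}[g(y')+g'(y-y')]$. It is also preserved by aggregation, that is, maximizing over all vectors with given sums on the blocks of a partition of $I$. A separable concave function on the zero-sum vectors of a box is $M$-concave \cite[Chapter 6]{Mur}.
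\item[(F3)] Let $K$ be a field with a non-archimedean valuation $-\deg$. For a finite family of vectors spanning $K^k$, the function $Y\mapsto\deg\det Y$ on (the indicator vectors of) its $k$-element subfamilies is $M$-concave \cite{DW}.
\item[(F4)] A function $g$ with nonempty finite domain is $M$-concave if and only if, for every $q$, the maximizers of $g(y)+q\cdot y$ are the integer points of the base polytope of an integer submodular function \cite[Chapters 4 and 6]{Mur}.
\end{itemize}

We first record the counted form of the theorem of \cite{SHA}. For matroids it goes back to \citet{Gale}.

\begin{lemma}\label{lem:necessary}
Let $u$ be GS and let $q,q'$ be any price-vectors. Every $q$-demand $X$ flows down to every $q'$-demand $Y$ under $\Delta=q'-q$.
\end{lemma}
\begin{proof}
Suppose first that $Y$ is also a $q$-demand. If $X\neq Y$, pick $i$ with $\chi_i(X)>\chi_i(Y)$. The exchange property gives a $j$ such that $\chi(X)-\one_i+\one_j$ and $\chi(Y)+\one_i-\one_j$ encode $q$-demands. The second is no better than $Y$ at $q'$, so $\Delta_j\leq\Delta_i$. Thus the step $i\to j$ is downward and leads from $X$ to a $q$-demand closer to $Y$. Induction settles this case. By symmetry, the lemma also holds when $X$ is a $q'$-demand.

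In general, cut the segment from $q$ to $q'$ into closed intervals such that one bundle $Z_l$ is demanded throughout the $l$-th interval. The two special cases apply to all consecutive pairs in $X,Z_1,Z_2,\dots,Y$.
\end{proof}

The next lemma lets us work with count-records from now on.

\begin{lemma}\label{lem:reduce}
Let $D$ be a record on a range $T$. If an $M$-concave $g$ generates $n\circ D$, then a GS valuation explains $D$.
\end{lemma}
\begin{proof}
Put $u^0(X):=g(n(X))+p(X)$. We check the exchange property for $\chi(X)\mapsto u^0(X)$. Let $\chi_i(X)>\chi_i(Y)$. If some $j$ with $a_j=a_i$ has $\chi_j(X)<\chi_j(Y)$, exchanging $i$ and $j$ changes neither count-vector. Otherwise $n_{a_i}(X)>n_{a_i}(Y)$. The exchange property of $g$ then gives a suitable $c$ with $n_c(X)<n_c(Y)$, and we take any $j$ with $a_j=c$ and $\chi_j(X)<\chi_j(Y)$.

Since $u^0(X)-p(t)(X)=g(n(X))+\sigma(n(X))\cdot t$, the function $u^0$ has the required demands. To make it finite and increasing, let $C$ exceed all prices on $T$ and put
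\[
u(X):=\max_{Y\subseteq M}\bigl[u^0(Y)-C\,|Y\setminus X|\bigr].
\]
This is a convolution with a separable concave function, restricted to a box, so $u$ is GS by (F1) and (F2). On $T$ we have $C|Y\setminus X|+p(t)(X)>p(t)(Y)$ whenever $X\neq Y$. Hence $u$ and $u^0$ have the same $p(t)$-demands.
\end{proof}

\section{Walls}
With at most two factors, a downward count-record is constant on the cells of a finite arrangement, and its jumps have a simple form.

\begin{lemma}\label{lem:walls}
Let $d\leq2$ and let $N$ be a downward count-record on a range $T$. There are finitely many hyperplanes such that:

(a) $N$ is constant on each of the open cells into which they cut $T$;

(b) if two cells share a facet, with normal $\nu$ pointing into the second, then the jump of $N$ from the first to the second is a sum of steps $a\to b$ in which $b-a$ is a positive multiple of $\nu$.
\end{lemma}
\begin{proof}
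(a) Let $y\neq y'$ be values of $N$, taken on the sets $R,R'$. For $t\in R$ and $t'\in R'$ we have $(\sigma(y')-\sigma(y))\cdot(t'-t)\geq0$. If $\sigma(y)\neq\sigma(y')$, some hyperplane weakly separates $R$ from $R'$. Otherwise fix $t'\in R'$. For $t\in R$, every step in the decomposition of $y'-y$ satisfies $(b-a)\cdot(t'-t)=0$. So $R$ lies in finitely many hyperplanes through $t'$. Take all these hyperplanes, for all pairs $y,y'$.

(b) This is immediate for $d=1$. For $d=2$, let $y$ be the jump and let $w\neq0$ be parallel to the facet. For each $\epsilon>0$ we can move from the first cell to the second in both directions $\pm w+\epsilon\nu$. Hence $\sigma(y)\cdot w=0$. Decompose $y$ for the direction $w+\epsilon\nu$, with $\epsilon$ small. As $A$ is finite, all the steps satisfy $(b-a)\cdot w\geq0$. These numbers sum to $0$, so they all vanish, and then $(b-a)\cdot\nu\geq0$. Discard the steps with $a=b$.
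\end{proof}

\begin{lemma}\label{lem:line}
If $d=1$, every downward count-record on a range is generated by an $M$-concave function.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:walls}, outside finitely many points $N(t)=y^0+\sum_{l:\,t_l<t}(\one_{b_l}-\one_{c_l})$, where $b_l,c_l\in A$ and $b_l>c_l$. Let $g_l$ equal $0$ at the origin, $-(b_l-c_l)t_l$ at $\one_{b_l}-\one_{c_l}$, and $-\infty$ elsewhere. Each $g_l$ is $M$-concave, and its step is profitable exactly when $t>t_l$. The convolution of the $g_l$, translated by $y^0$, generates $N$.
\end{proof}

\section{Exposures on a Convex Polygon}
In this section $d=2$, the set $A$ lies on the boundary $\partial\Pi$ of its convex hull $\Pi$, and $N$ is a downward count-record on a range $T$. Walls can now end and branch, so they cannot be treated one at a time. We write a linear system on the graph of walls, and obtain $g$ from determinants of its solutions.

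\subsection{The graph of walls}
Take the lines of Lemma \ref{lem:walls} that meet $T$. The \emph{vertices} are their crossing points in $T$, together with one more point of $T$ on each line. The vertices cut each full line into segments and two rays. Within $T$, each such piece separates two fixed cells. Decompose the jump across it as in Lemma \ref{lem:walls}(b), and place one \emph{edge} along the whole piece for each step.

An edge with step $a\to b$ has \emph{labels} $a$ and $b$; we call it an $a$-edge and a $b$-edge. It is perpendicular to $b-a$. Its \emph{$b$-side} is the side of its line into which $b-a$ points, and the other side is its \emph{$a$-side}. Crossing it from the $a$-side to the $b$-side adds $\one_b-\one_a$ to $N$. The steps around each vertex sum to zero, and edges that meet outside $T$ pass straight through each other. So this rule extends $N$ to the whole plane minus the lines, still with coordinate-sum $0$.

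Let an edge $e$ extend from a vertex $v$ in direction $w$. Let $a\to b$ be its step when we circle $v$ counterclockwise. Thus $b-a$ points to the left of $w$. Define $\arc(v,e)$ as the half-open counterclockwise arc $(a,b]$ of $\partial\Pi$. By convexity,
\begin{equation}\label{eq:arc}
(q-a)\cdot w\geq0\ \text{ for }q\in\arc(v,e),\qquad
(q-a)\cdot w\leq0\ \text{ for all other }q\in\partial\Pi .
\end{equation}
The steps at $v$ decompose into cycles, so the arcs at $v$ cover all points of $\partial\Pi$ the same number of times, say $k_v$. The two arcs of a bounded edge partition $\partial\Pi$. Hence the arcs of the rays cover every point exactly
\[
k:=\sum_v k_v-(\text{number of bounded edges})
\]
times. For $c\in A$, the \textbf{$c$-orientation} directs $e$ into $v$ if $c\in\arc(v,e)$, and out of $v$ otherwise. A ray directed into its vertex is \emph{incoming}.

\begin{lemma}\label{lem:orient}
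In the $c$-orientation:

(a) exactly $k_v$ edges enter $v$, and exactly $k$ rays are incoming;

(b) along an edge with label $a$, the function $s\mapsto(c-a)\cdot s$ weakly decreases;

(c) every $c$-edge has its $c$-side on its right, and equally many $c$-edges enter and leave each vertex.
\end{lemma}
\begin{proof}
Part (a) is the definition of $k_v$ and $k$, and (b) follows from \eqref{eq:arc}. For (c), a counterclockwise step $a\to c$ gives an edge entering $v$, and a step $c\to b$ gives an edge leaving $v$. In both cases the $c$-side is on the right. The two kinds are equally numerous because the steps sum to zero.
\end{proof}

\subsection{Reading the demand from the edges}
Let $\tau_c$ be the outward normal of the side of $\Pi$ that contains the points just before $c$ in counterclockwise order. Then $(c-b)\cdot\tau_c\geq0$ for all $b\in A$. When a picture is drawn with $\tau_c$ pointing north, every non-vertical $c$-edge therefore has its $c$-side above it.

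Call $t\in\R^2$ \emph{generic} if it lies on none of our lines, and on no line through a vertex parallel to some $\tau_c$. For generic $t$, let $W_c(t)$ be the set of $c$-edges of the following two types:
\begin{itemize}
\item[(I)] edges that meet the half-line from $t$ in direction $-\tau_c$;
\item[(II)] rays that extend in direction $-\tau_c$ and have $t$ on their $c$-side.
\end{itemize}

\begin{lemma}\label{lem:count}
There is a $\kappa\in\Z^A$ such that, for all generic $t$, $|W_c(t)|=N_c(t)+\kappa_c$ for every $c$, and $\sum_c|W_c(t)|=k$.
\end{lemma}
\begin{proof}
Let $\tau_c$ point north. Subtracting the number of type (I) edges from $N_c(t)$ gives the value of $N_c$ far to the south of $t$. A horizontal path far to the south, between two given vertical lines, meets only rays that extend southwards. Along it, $N_c$ changes exactly as the number of type (II) edges does. This proves the first claim.

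It follows that $\sum_c|W_c(t)|$ is constant. We evaluate it at $t=\lambda\theta$, where $\lambda$ is large and $\theta$ is parallel to none of the lines and to no $\tau_c$. Then $\theta$ is an outward normal of $\Pi$ at a unique corner $q$, and no bounded edge belongs to any $W_c(t)$.

Let $e$ be a ray with direction $w$ and arc $(a,b]$. The direction $\tau_b$ is obtained from $w$ by a counterclockwise turn of at most $\pi$, and $\tau_a$ by a clockwise turn of at most $\pi$. We have $e\in W_b(t)$ if and only if $\theta$ lies inside the first turn; a turn of exactly $\pi$ corresponds to type (II). Likewise, $e\in W_a(t)$ if and only if $\theta$ lies inside the second turn. Together the two turns form the angle swept by the outward normal of $\Pi$ as we travel from just before $a$ to just before $b$. (If $\tau_a=\tau_b$, both angles are $0$ when $w$ points along $\tau_a$, and both are $2\pi$ otherwise.) So $e$ contributes $1$ to the sum if its arc contains the points just after $q$, and $0$ if not. Exactly $k$ rays contribute.
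\end{proof}

\begin{lemma}\label{lem:trails}
In the $c$-orientation, match the entering $c$-edges with the leaving $c$-edges at each vertex, so that the $c$-edges split into directed trails. For generic $t$, the edges of $W_c(t)$ lie on distinct trails, each of which begins with an incoming ray.
\end{lemma}
\begin{proof}
Let $\tau_c$ point north, and let $\ell$ be the vertical line through $t$. By Lemma \ref{lem:orient}(c), non-vertical $c$-edges run westwards, so no trail ever moves east.

A trail with a type (I) edge crosses $\ell$ exactly once, so it is not closed. An incoming type (II) ray runs north and has $t$ to its east. It is the first edge of its trail, which therefore stays west of $\ell$. An outgoing type (II) ray runs south and has $t$ to its west. It is the last edge of its trail, which therefore stays east of $\ell$.

These three kinds of trails are different, and each such trail contains one edge of $W_c(t)$. None is closed, so each begins with an incoming ray.
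\end{proof}

\subsection{Signals}
Let $K$ be the field of quotients of finite sums $\sum_l\lambda_l\zeta^{\alpha_l}$ with real $\lambda_l,\alpha_l$. The degree of an element is its exponent of growth as $\zeta\to+\infty$, with $\deg0=-\infty$. An element of degree at most $0$ is \emph{bounded}. It has a real \emph{limit} as $\zeta\to+\infty$, which is nonzero exactly when the degree is $0$.

For each vertex $v$, choose a $k_v$-dimensional real subspace $L_v$ of the coordinate space indexed by the edges at $v$.

\begin{definition}
A \textbf{signal} $f$ consists of a function $f_e:e\to K$ for every edge $e$, such that:

(a) $\zeta^{a\cdot s}f_e(s)$ does not depend on $s\in e$, where $a$ is a label of $e$;

(b) at every vertex $v$, the vector $(f_e(v))_{e\ni v}$ lies in the $K$-span of $L_v$.
\end{definition}
Condition (a) is the same for both labels, because their difference is perpendicular to $e$. The signals form a vector space $E$ over $K$.

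\begin{lemma}\label{lem:signals}
The $L_v$ can be chosen so that $\dim E=k$ and, for each $c\in A$, there is a finite-dimensional real subspace $F_c\subseteq E$ with the following properties.

(a) For $f\in F_c$, the element $\zeta^{c\cdot s}f_e(s)$ is bounded for every edge $e$ and every $s\in e$.

(b) For $f\in F_c$, $f_e=0$ on every incoming ray of the $c$-orientation that is not a $c$-edge.

(c) For generic $t$, the map $F_c\to\R^{W_c(t)}$ given by $f\mapsto\bigl(\lim\zeta^{c\cdot s}f_e(s)\bigr)_{e\in W_c(t)}$ is onto.
\end{lemma}
\begin{proof}
Fix $c$ and use the $c$-orientation. For an open dense set of choices, $L_v$ is the graph of a real matrix $B_v$ that maps the $k_v$ entering values to the leaving values. Every matrix of this size occurs.

Let $\hat f_e$ be the value of $\zeta^{c\cdot s}f_e(s)$ at the initial vertex of $e$, or at its only vertex if $e$ is a ray. By Lemma \ref{lem:orient}(b), the value at the vertex that $e$ enters is $\zeta^{-\rho(e)}\hat f_e$ with $\rho(e)\geq0$. For $c$-edges $\rho(e)=0$. So the signals are the solutions of
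\[
\hat f_e=\sum_{e'\text{ entering }v}B_v(e,e')\,\zeta^{-\rho(e')}\hat f_{e'}
\qquad\text{for all $v$ and all $e$ leaving $v$.}
\]
Write this as $\hat f=H\hat f+\eta$. Here $\eta$ is an arbitrary input supported on the $k$ incoming rays, and the rows of $H$ for these rays are zero. The entries of $H$ are bounded; let $\bar H$ be its limit.

Suppose that $I-\bar H$ is invertible. Then $I-H$ has an inverse with bounded entries, so $\dim E=k$. Let $F_c$ consist of the signals whose input is real and supported on $c$-edges. Property (b) is immediate. All $\hat f_e$ are bounded, so Lemma \ref{lem:orient}(b) gives (a) on edges that have an initial vertex. On an incoming ray, $\zeta^{c\cdot s}f_e(s)$ is a real constant, so (a) holds there too. Since $\lim\hat f=(I-\bar H)^{-1}\eta$, property (c) says that certain submatrices of $(I-\bar H)^{-1}$ have full row rank.

Only finitely many sets $W_c(t)$ occur. So the invertibility of $I-\bar H$ and property (c) together form a Zariski-open condition on the matrices $B_v$. We show that it can be met. Match the $c$-edges as in Lemma \ref{lem:trails}. Put $B_v(e,e')=1/2$ for matched pairs and $0$ for all other pairs. Each row of $\bar H$ then has at most one nonzero entry, equal to $1/2$, so $I-\bar H$ is invertible. A unit input at the start of a trail gives an $\hat f$ that is real, nonzero on that trail, and zero elsewhere. Lemma \ref{lem:trails} now gives (c).

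Thus, for each $c$, the good choices of $(L_v)_v$ contain an open dense subset of a product of real Grassmannians. Some choice is good for all $c\in A$.
\end{proof}

\begin{lemma}\label{lem:polygon}
The count-record $N$ is generated by an $M$-concave function.
\end{lemma}
\begin{proof}
From each $F_c$ pick $k$ signals in general position. By this we mean that, for all generic $t$, any $|W_c(t)|$ of them are mapped to a basis in Lemma \ref{lem:signals}(c). A $k$-element subfamily $Y$ of these $k|A|$ signals has \emph{type} $y$ if it contains $y_c$ of those picked from $F_c$, for each $c$. Fix a basis of $E$ and define
\[
g(y):=\max\{\deg\det Y:\ Y\text{ has type }y+\kappa\}.
\]

Let $t$ be generic. By Lemma \ref{lem:count}, there are $k$ pairs $(b,e)$ with $b\in A$ and $e\in W_b(t)$. Define a linear map $\Phi_t:E\to K^k$ by
\[
\Phi_t(f)_{b,e}:=\zeta^{b\cdot(s-t)}f_e(s),
\]
which does not depend on $s\in e$. For $f\in F_c$ and any $s\in e$,
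\begin{equation}\label{eq:entry}
\zeta^{c\cdot t}\,\Phi_t(f)_{b,e}=\bigl[\zeta^{c\cdot s}f_e(s)\bigr]\cdot\zeta^{(c-b)\cdot(t-s)} .
\end{equation}
The bracket is bounded. For $b=c$, the limits of \eqref{eq:entry} give the map of Lemma \ref{lem:signals}(c). We claim that for $b\neq c$ the limit is $0$. Let $\tau_b$ point north.

\textbf{Case 1:} $(c-b)\cdot\tau_b<0$. For type (I), take $s\in e$ due south of $t$. For type (II), take $s\in e$ far to the south. In both cases $(c-b)\cdot(t-s)<0$.

\textbf{Case 2:} $c-b$ is horizontal and $e$ has type (I). Take $s\in e$ due south of $t$, so that the last factor is $1$. Since $t$ is generic, $e$ is not vertical and $s$ is interior to $e$. Unless $f_e=0$, the degree of the bracket is a non-constant affine function on $e$ that is nowhere positive. So it is negative at $s$.

\textbf{Case 3:} $c-b$ is horizontal and $e$ has type (II). Let $b'$ be the other label of $e$. Then $b,b',c$ all lie on the top side of $\Pi$. If $c-b$ is a positive multiple of $b'-b$, then $(c-b)\cdot(t-s)<0$, because $t$ is on the $b$-side of $e$. Otherwise $c$ is outside the segment $[b,b']$. Since $e$ extends southwards, \eqref{eq:arc} shows that the complement of its arc lies in the top side, and hence in $[b,b']$. So $e$ is incoming in the $c$-orientation, and $f_e=0$ by Lemma \ref{lem:signals}(b).

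This proves the claim. Now let $Y$ have type $y$. Form the square matrix with a column $\zeta^{c\cdot t}\Phi_t(f)$ for each $f\in Y$, where $f$ was picked from $F_c$. Its entries are bounded. Its limit is block-diagonal, with blocks of sizes $|W_c(t)|\times y_c$. By the choice of the signals, the limit is invertible if and only if all blocks are square. Taking the degree of the determinant gives
\[
\deg\det\Phi_t+\deg\det Y+\sigma(y)\cdot t\leq0,
\qquad\text{with equality if and only if }y=N(t)+\kappa .
\]
Equality is attained, so $\det\Phi_t\neq0$ and the chosen signals span $E$. By (F3) and (F2), $g$ is $M$-concave. The display shows that $N(t)$ is the unique maximizer of $g(y)+\sigma(y)\cdot t$.
\end{proof}

\section{When Downward Flow Is the Only Law (Main Result)}\label{sec:main}
\begin{theorem}\label{thm:main}
Fix the items, their positive base prices and their exposures. The following are equivalent:

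(a) every downward record on every range is explained by a GS valuation;

(b) $A$ is polygonal.
\end{theorem}
\begin{proof}
Lemmas \ref{lem:line}, \ref{lem:polygon} and \ref{lem:reduce} show that (b) implies (a). Suppose that $A$ is not polygonal. We choose points $c_0,c_1,\dots,c_h\in A$ and a range $T$, writing $\gamma_j:=c_j\cdot t$.

If $d=2$, let $c_0$ be interior to the convex hull of $A$. Then $c_0$ is interior to a triangle $c_1c_2c_3$, or it is the crossing of the diagonals of a convex quadrilateral $c_1c_2c_3c_4$. (Triangulate the hull by diagonals. If $c_0$ is on a diagonal, add a corner from each side of it. The chord joining these corners either passes through $c_0$ or bounds a suitable triangle.) Let $T$ be a small open disc around $0$.

If $d\geq3$, let $h=3$ and take $c_0,\dots,c_3$ affinely independent. Let $T$ be the part of a small open ball around $0$ where $3\gamma_0>\gamma_1+\gamma_2+\gamma_3$.

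Read the indices $1,\dots,h$ cyclically. In all cases $T$ has two properties. First, if $\gamma_j,\gamma_{j+1}>\gamma_0$, then the remaining $\gamma_l$ are smaller than $\gamma_0$. Second, for each $j$ and each strict order of $\gamma_j,\gamma_{j+1}$, this happens on an open subset of $T$ with $0$ in its closure.

Choose an item, possibly null, with exposure $c_j$, and call it $j$. A pair $\{i,j\}$ stands for the bundle encoded by $\one_i+\one_j-2\cdot\one_{\nullitem}$. Define
\[
D(t):=\begin{cases}
\{1,2\}&\text{if }\gamma_1,\gamma_2>\gamma_0,\\
\{0,j\}&\text{otherwise, where $j\in\{1,\dots,h\}$ maximizes $\gamma_j$.}
\end{cases}
\]
Example \ref{exm:carl} is the case $d=2$, $h=3$ in which item $0$ is null.

\emph{$D$ is downward.} A step $i\to j$ is allowed whenever $\gamma_i\geq\gamma_j$ at $t$ and $\gamma_i\leq\gamma_j$ at $t'$. This covers a move from $\{0,i\}$ to $\{0,j\}$. By symmetry, it remains to consider $D(t)=\{1,2\}$ and $D(t')=\{0,j\}$. Choose $i\in\{1,2\}\setminus\{j\}$ with the smallest $\gamma_i$ at $t'$, and let $i'$ be the other element of $\{1,2\}$. Then $\gamma_i\leq\gamma_0$ at $t'$, so $i\to0$ is allowed. Either $i'=j$, or $j\geq3$ and $i'\to j$ is allowed by the first property of $T$.

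\emph{No GS valuation explains $D$.} Suppose one does. Letting $t\to0$ shows that $\{1,2\}$ and all the pairs $\{0,j\}$ are $p$-demands. No consecutive pair $\{j,j+1\}$ other than $\{1,2\}$ is a $p$-demand, since it would beat $D(t)$ wherever $\gamma_j,\gamma_{j+1}>\gamma_0$. Suppose $\{1,j\}$ is a $p$-demand, with $2\leq j<h$. Apply the exchange property to $\{0,j+1\}$, $\{1,j\}$ and item $0$. It shows that $\{1,j+1\}$ or $\{j,j+1\}$ is a $p$-demand, so $\{1,j+1\}$ is. By induction $\{1,h\}$ is a $p$-demand. This is a consecutive pair other than $\{1,2\}$, a contradiction.
\end{proof}

\begin{remark}
Suppose $A$ is polygonal and the exposures of the real items are distinct and nonzero. Then a bundle is determined by its count-vector. So, outside finitely many hyperplanes, $D(t)$ is the \emph{unique} demand of the valuation we constructed.
\end{remark}

\section{Records on the Entire Factor Space}
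For $d\geq3$, the counterexample above uses a half-ball. We now show that the shape of the range is responsible only when $A$ is affinely independent. We use the definitions of Section 2 with $\R^d$ in place of $T$.

\begin{theorem}\label{thm:whole}
Let $A$ be a finite set that contains $0$ and spans $\R^d$. The following are equivalent:

(a) in every market with exposure set $A$ and any number of items per exposure, each downward record on $\R^d$ is explained on each range by some GS valuation;

(b) $A$ is polygonal or affinely independent.
\end{theorem}
\begin{proof}
\textbf{(b) implies (a).} By Theorem \ref{thm:main} we may assume that $A$ is affinely independent. This case is essentially the known description of GS demand at all prices. The map $t\mapsto(c\cdot t)_{c\in A}$ identifies $\R^d$ with $\R^A$ modulo constant vectors, so we regard $N=n\circ D$ as a function of $q\in\R^A$. It has finitely many values and satisfies $(N(q')-N(q))\cdot(q'-q)\geq0$. By the theorem of \citet{SY}, each value $y$ can be given a number $g_0(y)$ such that $N(q)$ attains $V(q):=\max_y[g_0(y)+q\cdot y]$.

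Suppose $V$ is differentiable at $q$ and at $q'=q+\lambda\one_b$, where $\lambda>0$, and let $a\neq b$. Then $N$ is constant near $q'$. After lowering $q'_a$ slightly, no step into $a$ is allowed, so $N_a(q')\leq N_a(q)$. Since $N=\nabla V$ almost everywhere, $V$ is submodular. It is also invariant under adding constant vectors, so its subdifferentials are base polytopes \cite[Chapter 7]{Mur}. Their vertices are values of $N$, hence integral. Put $g(y):=\inf_q[V(q)-q\cdot y]$ for $y\in\Z^A$. The maximizers of $g(y)+q\cdot y$ are the integer points of $\partial V(q)$. So $g$ is $M$-concave by (F4), and it generates $N$. Apply Lemma \ref{lem:reduce}.

\textbf{(a) implies (b).} For $d=2$, the counterexample in Theorem \ref{thm:main} is downward on all of $\R^2$. So let $d\geq3$, and let $A$ be affinely dependent.

For $A'\subseteq A$, a \emph{cut} is a set $\{c\in A':c\cdot t>\lambda\}$. We will find $A'$ and an integer function $r$ on its cuts that has no submodular extension to $2^{A'}$, but satisfies
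\begin{equation}\label{eq:cuts}
r(S)+r(S')\geq r(S\cap S')+r(S\cup S')
\end{equation}
whenever all four sets are cuts and $S\triangle S'$ is collinear.

We first show that this suffices. When the numbers $c\cdot t$ for $c\in A'$ are distinct, define $N(t)$ by requiring that its sum over each cut $S$ in direction $t$ be $r(S)-r(\emptyset)$, and that it vanish outside $A'$. At other points take any limit value. Subtract a constant vector to make the coordinate-sum $0$.

The downward condition is closed under limits. So it is enough to check it along segments that cross the hyperplanes $(a-b)\cdot t=0$ one at a time. At a crossing, the tied points form collinear groups, and the order in each group is reversed. List a group as $c_1,\dots,c_h$ by decreasing $c\cdot t$ before the crossing. The total of $N$ on the group does not change. By \eqref{eq:cuts}, the total on $\{c_1,\dots,c_j\}$ does not increase. So the jump is a sum of steps $c_j\to c_{j+1}$, which are allowed. Thus $N$ is downward. With enough items of each exposure, a translate of $N$ equals $n\circ D$ for a record $D$.

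Suppose a GS valuation explains $D$ on a ball around $0$. Consider the count-vectors of its $p$-demands that agree with $n\circ D$ outside $A'$. By (F2) and (F4), they are the integer points of a base polytope. For almost all small $t$, the vector $n(D(t))$ lies in this polytope and maximizes $\sigma(y)\cdot t$ there. By the greedy algorithm, the submodular function of the polytope agrees with $r$ on all cuts, up to a modular function and a constant. So $r$ has a submodular extension, a contradiction.

It remains to construct $r$. Take a minimal affinely dependent subset of $A$, with Radon partition $(U,U')$ and $|U|\leq|U'|$. In each case below, $A'$ contains this subset and has no other affine dependence. So $S$ is a cut unless $S\cap(U\cup U')$ is $U$ or $U'$.

In Cases 1 and 2 no three points of $A'$ are collinear, so \eqref{eq:cuts} is nontrivial only when $S,S'$ differ by one swap. There we start from $r(S)=-|S|^2$, which has slack $2$, and change some values by $1$. An inequality can then fail only if $r(S),r(S')$ were both lowered, or $r(S\cap S'),r(S\cup S')$ were both raised.

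\textbf{Case 1:} $|U'|\geq3$. Let $A'=U\cup U'$. Take $a\in U$ and distinct $b,b',b''\in U'$. Lower $r$ at $U+b$, $U+b'$, $U-a+b''$, and raise it at $U+b+b'$, $U-a$, $U+b''$. The only two inequalities at risk involve $U$, which is not a cut. A submodular extension would satisfy both
\begin{align*}
r(U)&\leq r(U+b)+r(U+b')-r(U+b+b')=-|U|^2-1,\\
r(U)&\geq r(U-a)+r(U+b'')-r(U-a+b'')=-|U|^2+1.
\end{align*}

\textbf{Case 2:} $U=\{1,3\}$ and $U'=\{2,4\}$. Form $A'$ by adding a point $5$ outside their plane. Lower $r$ at $35,125,134$, and raise it at $3,15,1235,1234$. The only inequality at risk has $S\cap S'=15$ and $S\cup S'=1235$. It involves $135$, which is not a cut. A submodular extension would satisfy
\begin{align*}
r(13)+r(35)&\geq r(3)+r(135),\\
r(135)+r(125)&\geq r(15)+r(1235),\\
r(123)+r(134)&\geq r(13)+r(1234).
\end{align*}
In the sum, $r(13)$ and $r(135)$ cancel, leaving $-34\geq-33$.

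\textbf{Case 3:} $U=\{2\}$ and $U'=\{1,3\}$. Form $A'$ by adding points $4,5$ such that $1,3,4,5$ are affinely independent. Define $r(S)$ by the table:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline $S\cap\{1,2,3\}$ & $\emptyset$ & $1$ & $3$ & $12$ & $23$ & $123$\\
\hline $|S\cap\{4,5\}|=0$ & 0&0&1&1&1&1\\
\hline $|S\cap\{4,5\}|=1$ & 1&1&1&1&1&1\\
\hline $|S\cap\{4,5\}|=2$ & 2&2&1&1&1&0\\
\hline
\end{tabular}
\end{center}
Condition \eqref{eq:cuts} amounts to three facts. Each column is concave. The increments down a column weakly decrease as its heading grows by inclusion. In each row, the column pairs $(1,23)$ and $(3,12)$ each sum to at least the pair $(\emptyset,123)$. All three hold. A submodular extension would have $r(24)\leq r(124)+r(234)-r(1234)=1$, and likewise $r(25)\leq1$. It would also have
\[
r(2)\geq r(12)+r(\emptyset)-r(1)=1,\qquad r(245)\geq r(2345)+r(45)-r(345)=2 .
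\]
This contradicts $r(24)+r(25)\geq r(2)+r(245)$.
\end{proof}

\section{Remark}
Both theorems concern demand that is recorded on an entire convex set; they make no claim about finite samples. Our construction also leaves the record uncontrolled on finitely many hyperplanes. By Lemma \ref{lem:necessary}, a GS agent produces a downward record however it breaks ties. We do not know whether, for polygonal $A$, every downward way of breaking ties can be reproduced as well.

\end{document}
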